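# Finite obstructions to Hilbert space embedding for norm-based measures of discrimination

Claude

*Autonomous unpublished manuscript*

Abstract — **Topsøe's variation breadth $\mathrm{VB}_{\beta|\beta_0}$ is a normalized difference of two power means. It is a squared Hilbert space distance for $\frac12\le\beta_0\le1\le\beta$ [8], and Fuglede [5] extended this to both orders above 1. We determine how much of the embedding survives in the triangle $\frac12<\beta_0\le\beta<1$.**

**Throughout the triangle, the size of the smallest set that does not embed is given by an elementary formula, up to an error of the order of its cube root. For $\beta=\beta_0=1-\varepsilon$ and $\varepsilon\to0$, that is, next to Jensen-Shannon divergence, the size is**
$$\frac1{\pi\varepsilon}+\frac{\alpha}{(2\pi\varepsilon)^{1/3}}-\frac1\pi\log\frac1\varepsilon+O(1),$$
**where $-\alpha$ is the first zero of the Airy function. In the same limit, the least distortion of an embedding of the whole space exceeds 1 by an amount of exact order $\varepsilon^2e^{-1/\varepsilon}$.**

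**The results hold on $\mathbb R_+$ and for distributions over any alphabet with at least two letters.**

## I. Embedding number and distortion

For $x,y\in\mathbb R_+=[0,\infty)$ let $M_\beta(x,y)=\big(\frac{x^\beta+y^\beta}2\big)^{1/\beta}$. Given $0<\beta_0\le\beta$, put $p=1/\beta$, $p_0=1/\beta_0$ and $d=p_0-p$. The *variation breadth* of [8] is
$$\mathrm{VB}=\mathrm{VB}_{\beta|\beta_0}=\frac{M_\beta-M_{\beta_0}}{d},\qquad \mathrm{VB}_{\beta|\beta}=-\frac{\partial}{\partial p}M_{1/p}.$$
The case $\beta=\beta_0=1$ is Jensen-Shannon discrimination.

A set *embeds* if some map $\Phi$ into Hilbert space satisfies $\|\Phi(x)-\Phi(y)\|^2=\mathrm{VB}(x,y)$ on it. The *embedding number* $N(\beta,\beta_0)$ is the least size of a subset of $\mathbb R_+$ that does not embed. The *distortion* $D(\beta)$ is the infimum of the $D\geq1$ for which some $\Phi$ on $\mathbb R_+$ satisfies
$$\|\Phi(x)-\Phi(y)\|^2\le \mathrm{VB}_{\beta|\beta}(x,y)\le D^2\|\Phi(x)-\Phi(y)\|^2 .$$

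For $\beta\ge1$ and $\beta_0\ge\frac12$ one has $N=\infty$, by [8, 5] (see also [6]). If $\beta_0<\frac12$, or if $\beta_0=\frac12$ and $\beta<1$, expansion at $y=0$ shows that the points $0,y,1$ violate the triangle inequality for small $y$, so $N=3$. From now on we assume that we are in the remaining case,
$$\tfrac12<\beta_0\le\beta<1 .$$

The letters $c,C$ denote positive absolute constants which may change from line to line. Constants implied by $O$ and $\asymp$ are absolute too. Define
$$L=\log\frac{(1-\beta_0)(2\beta_0-1)}{(1-\beta)(2\beta-1)},\qquad 
\Lambda=\max\Big\{0,\ \frac{L}{2\log\cot(\pi\beta_0/4\beta)}\Big\},$$
with $\Lambda$ extended to $\beta=\beta_0$ by continuity.

**Theorem 1.** *For all $\frac12<\beta_0\le\beta<1$,*
$$\Lambda-C\log(2+\Lambda)\le N(\beta,\beta_0)\le\Lambda+C(1+\Lambda)^{1/3}.$$

For fixed $\beta_0$ and $\beta\uparrow1$, this gives
$$N(\beta,\beta_0)\sim\frac{\log(1/(1-\beta))}{2\log\cot(\pi\beta_0/4)}.$$
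Along the diagonal the growth is exponentially faster, and there we can be more precise. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *As $\varepsilon=1-\beta\downarrow0$,*
$$N(\beta,\beta)=\frac1{\pi\varepsilon}+\frac{\alpha}{(2\pi\varepsilon)^{1/3}}-\frac1\pi\log\frac1\varepsilon+O(1).$$
*In particular, the exponent $\frac13$ in Theorem 1 cannot be lowered.*

**Theorem 3.** *As $\varepsilon=1-\beta\downarrow0$, we have $D(\beta)-1\asymp\varepsilon^2e^{-1/\varepsilon}$.*

The closest earlier work is Fuglede's spectral theory of homogeneous kernels [5], which concerns embedding all of $\mathbb R_+$. Lemma 1 below is a formula of his type, and we do not claim the bare failure of embedding in the triangle as new. The contribution is the size of the smallest counterexample and the amount by which embedding fails. Briët and Harremoës [3] used four nearly equal distributions to disprove embeddability for another family of divergences. Our examples are also clusters, and the main work is to show that no other configuration is substantially smaller.

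## II. The spectrum of variation breadth

We use Schoenberg's criterion [1]. A real symmetric kernel $K$ vanishing on the diagonal is a squared Hilbert space distance if and only if $\sum\gamma_j\bar\gamma_kK(x_j,x_k)\le0$ for all finite families with $\gamma_j\in\mathbb C$ and $\sum\gamma_j=0$.

For $1<p<2$ and $\lambda\in\mathbb R$ put
$$s=1-\frac p2,\qquad z=\frac12+i\lambda,\qquad w_p(\lambda)=\frac{2^{-p}(p-1)}{2\pi\Gamma(2s)}\,|\Gamma(s+ip\lambda)|^2 .$$

**Lemma 1.** *Let $\gamma$ be a complex measure on $(0,\infty)$ of total mass zero with $\int(1+x)\,d|\gamma|<\infty$, and let $g(\lambda)=z^{-1}\int x^z\,d\gamma(x)$. Then*
$$\iint M_{1/p}\,d\gamma\,d\bar\gamma=\int_{\mathbb R}|g|^2w_p\,d\lambda. \tag{1}$$
*Uniformly in $1<p<2$ and $\lambda\in\mathbb R$, the function $H_p=-\partial_p\log w_p$ satisfies*
$$H_p(\lambda)=-\frac1{p-1}+\frac1{2-p}-\frac{s}{s^2+p^2\lambda^2}+\pi|\lambda|+\log(1+|\lambda|)+O(1). \tag{2}$$

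*Proof.* Insert $t=x^{1/p}+y^{1/p}$ in
$$t^p=\frac1{\Gamma(-p)}\int_0^\infty(e^{-rt}-1+rt)\,r^{-p-1}dr .$$
Since $\gamma$ has mass zero, the left side of (1) equals
$$\frac{2^{-p}}{\Gamma(-p)}\int_0^\infty|h(r)|^2r^{-p-1}dr,\qquad h(r)=\int(e^{-rx^{1/p}}-1)\,d\gamma(x).$$
The Mellin transform of $h$ at $-pz$ is $\Gamma(-pz)\,z\,g(\lambda)=-\Gamma(s-ip\lambda)g(\lambda)/p$. Plancherel's theorem and $\Gamma(2s)=p(p-1)\Gamma(-p)$ give (1).

With $\psi=\Gamma'/\Gamma$,
$$H_p=\log2-\frac1{p-1}-\psi(2s)+\operatorname{Re}\psi(s+ip\lambda)+2\lambda\operatorname{Im}\psi(s+ip\lambda).$$
Now (2) follows from $\psi(\zeta)=-1/\zeta+\log(1+\zeta)+O(|1+\zeta|^{-1})$ for $\operatorname{Re}\zeta>0$. ∎

We mostly use the variable $\xi=p_0\lambda$. Let $\nu_g$ be the probability measure proportional to $|g|^2w_{p_0}\,d\xi$, and let $R=w_p/w_{p_0}$. Call $g$ an *obstruction* if
$$\int R\,d\nu_g>1\quad(d>0),\qquad\qquad\int H_p\,d\nu_g>0\quad(d=0).$$
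By (1), or its derivative in $p$, a finite subset of $(0,\infty)$ fails to embed exactly when it carries a measure $\gamma$ of mass zero whose $g$ is an obstruction. Failure to embed is an open condition, so the point $0$ may be ignored in computing $N$.

Polynomials provide examples:
$$\text{if a polynomial of degree at most }m\text{ is an obstruction, then }N\le m+2. \tag{3}$$
To see this, write $zg=\sum_{k=1}^{m+1}e_kz^k$ and replace $z$ on the right by $(e^{tz}-1)/t$. The result has the form $\sum_{j=0}^{m+1}\gamma_je^{jtz}$, and it vanishes at $z=0$, so $\sum\gamma_j=0$. By dominated convergence, the set $\{1,e^t,\dots,e^{(m+1)t}\}$ does not embed for small $t>0$.

For $d>0$ put
$$\theta=\frac{\pi d}{2p_0}\in\Big(0,\frac\pi4\Big),\qquad\tau(\theta)=\tan\Big(\frac\pi4+\frac\theta2\Big)=\cot\frac{\pi\beta_0}{4\beta}.$$
As $(\log\tau)'=\sec\theta$, we have $\log\tau\asymp\theta\asymp d$. Integrating (2) from $p$ to $p_0$ yields
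$$-\frac{2d}{\xi^2}-Cd\le\log R+L-2\theta|\xi|\le d\log(1+|\xi|)+Cd. \tag{4}$$
So an obstruction must place mass far from the origin, and the question is how far an exponential sum with $n$ terms can do so.

## III. Exponential sums with $n$ terms

Write $\ell=(n/2)^{1/3}$ and $A_n=n-\alpha\ell$. In this section $\theta$ is a free variable and $\tau=\tan(\frac\pi4+\frac\theta2)$. The lowest Dirichlet eigenvalue of $-V''+xV$ on the half-line is $\alpha$, with eigenfunction $\mathrm{Ai}(x-\alpha)$. By scaling,
$$\int_0^\infty\big(\ell^3|V'|^2+x|V|^2\big)dx\ge\alpha\ell\int_0^\infty|V|^2dx\qquad\text{if }V(0)=0. \tag{5}$$

**Lemma 2.** *Let $G(\xi)=\sum_{j=1}^na_ju_j^{i\xi}\not\equiv0$, with $a_j\in\mathbb C$ and distinct $u_j>0$. Let $\omega_G$ be the probability measure proportional to $|G|^2\operatorname{sech}(\pi\xi)\,d\xi$. Then*
$$\int e^{2\theta|\xi|}d\omega_G\le e^{2\theta}\tau^{2n}\qquad(0\le\theta<\tfrac\pi2), \tag{6}$$
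$$\int|\xi|\,d\omega_G\le A_n+C. \tag{7}$$

Concentration within $O(n)$ of the origin is known for the Laplace weight [4], but we need sharp constants. The reflection in a Blaschke product used below is a standard device in Bernstein inequalities for rational functions; see [2, 9] for that subject. Zhang [10] shows that colliding frequencies are extremal in a related pointwise problem with a one-sided exponential weight.

*Proof.* Let $f(w)=\sum a_j\sqrt{u_j}/(w+u_j)$. For $|t|<\pi$,
$$\int_0^\infty f(re^{it})\,r^{-1/2+i\xi}dr=\frac{\pi e^{-it/2}e^{t\xi}}{\cosh\pi\xi}\,G(\xi).$$
By Plancherel's theorem,
$$S_f(t):=\sum_\pm\int_0^\infty|f(re^{\pm it})|^2dr=\pi\int|G|^2\frac{\cosh2t\xi}{\cosh^2\pi\xi}\,d\xi ,$$
which increases on $[0,\pi)$. Normalize so that $S_f(\pi/2)=1$.

The function
$$f^*(w)=f(-w)\prod_j\frac{u_j-w}{u_j+w}$$
vanishes at infinity and has at most simple poles, located among the $-u_j$. Hence it has the same form as $f$. Also $S_{f^*}(\pi/2)=1$. With $\sigma_j(r)=2u_jr/(u_j^2+r^2)\le1$,
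$$S_f(\tfrac\pi2+\theta)=\sum_\pm\int_0^\infty\prod_j\frac{1+\sigma_j\sin\theta}{1-\sigma_j\sin\theta}\;\big|f^*(re^{\pm i(\pi/2-\theta)})\big|^2dr. \tag{8}$$
Each factor of the product is at most $\tau^2$, and $S_{f^*}(\frac\pi2-\theta)\le1$. Thus $S_f(\frac\pi2+\theta)\le\tau^{2n}$. This proves (6), since convexity of $\log\cosh$ gives
$$\log\frac{\cosh(\pi+2\theta)\xi}{\cosh\pi\xi}\ge2\theta\,\xi\tanh\pi\xi\ge2\theta(|\xi|-1).$$

For (7), differentiate (8) at $\theta=0$. With $Q=\frac12S_{f^*}'(\pi/2)\ge0$,
$$\int\xi\tanh(\pi\xi)\,d\omega_G=\sum_j\int_{\mathbb R}\sigma_j(|y|)\,|f^*(iy)|^2dy-Q\le n(1-\delta)-Q,$$
where $1-\delta$ is the largest of the $n$ integrals. Rescaling all the $u_j$ leaves $\omega_G$ unchanged, so we may assume that the corresponding $u_j$ is $1$. It suffices to prove
$$n\delta+Q\ge\alpha\ell-C. \tag{9}$$

We pass to the unit disc by setting
$$F(\zeta)=\frac{2\sqrt\pi}{1+\zeta}\,f^*\Big(\frac{1-\zeta}{1+\zeta}\Big),\qquad\sigma=\frac{|1-\zeta^2|}2,\qquad\kappa=\frac{|1+\zeta^2|}2 .$$
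The function $F$ is analytic on the closed disc. Let $\oint$ denote the mean over the unit circle and $\partial_r$ the radial derivative. On the circle $\sigma^2+\kappa^2=1$, and away from their zeros $\partial_r\sigma=\sigma$ and $\partial_r\kappa=\kappa$. Under this change of variables, $\partial_t$ at $t=\pi/2$ becomes $\sigma\partial_r$. Since $\partial_r|1+\zeta|^2=|1+\zeta|^2$ on the circle,
$$\oint|F|^2=1,\qquad\delta=\oint(1-\sigma)|F|^2,\qquad Q=\frac12\oint\sigma\big(\partial_r|F|^2+|F|^2\big).$$

Put
$$v=\Big(\frac{1-\zeta^2}2\Big)^{3/2}F=\sum_{k\ge0}v_k\zeta^k,\qquad U=(\sigma^3+\sigma\kappa^2)|F|^2 .$$
The function $U$ is Lipschitz on the closed disc. It is the sum of $|v|^2$ and the squared modulus of another analytic function, so Parseval's identity gives $\frac12\oint\partial_rU\ge\sum k|v_k|^2$. On the circle $\partial_rU=\sigma\partial_r|F|^2+3\sigma|F|^2$. Therefore
$$Q\ge\sum k|v_k|^2-1. \tag{10}$$

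Let $\Delta=\sum_{k\ge0}|v_k+v_{k-2}|^2=4\oint\kappa^2|v|^2$, where $v_{-1}=v_{-2}=0$. From $1-\sigma\ge\kappa^2/2$ and $1-\sigma^3\le3(1-\sigma)$ we obtain
$$\Delta\le8\delta,\qquad1-3\delta\le\sum|v_k|^2\le1. \tag{11}$$

For $e=0,1$ let $V_e$ be piecewise linear with nodes $V_e(0)=0$ and $V_e(2j+2)=(-1)^jv_{2j+e}$, $j\ge0$. Then
$$\sum_e\int|V_e'|^2=\frac\Delta2,\qquad\sum_e\int|V_e|^2=2\sum|v_k|^2-\frac\Delta3,$$
and convexity of $|V_e|^2$ between nodes gives
$$\sum_e\int x|V_e|^2\le2\sum(k+2)|v_k|^2 .$$
Combining (5), (10) and (11), we find
$$n\delta+Q+3\ge\alpha\ell(1-5\delta).$$
If $n\delta\le\alpha\ell$, then $\ell\delta\le\alpha\ell^2/n\le C$ and (9) follows. Otherwise (9) follows from $Q\ge0$. ∎

Next we show that polynomials nearly attain these bounds.

**Lemma 3.** *Let $0<s\le\frac12$ and $n\ge1$. For a polynomial $P\neq0$, let $\mu_P$ be the probability measure proportional to $|P(\xi)\Gamma(s+i\xi)|^2d\xi$. There is a $P$ of degree at most $n$ with*
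$$\int\xi\,d\mu_P\ge A_n-C, \tag{12}$$
*and for each $0<\theta\le\frac\pi4$ there is one with*
$$\int e^{2\theta\xi}d\mu_P\ge\tau^{2n}e^{-C\theta n^{1/3}}. \tag{13}$$
*Both satisfy $\frac14\le\int\xi^2d\mu_P\le(n+1)^2$.*

*Proof.* Let $P_k$ be the orthonormal polynomials for $\mu_1$. These are Meixner-Pollaczek polynomials [7, §9.7], and
$$\xi P_k=b_{k+1}P_{k+1}+b_kP_{k-1},\qquad b_k=\tfrac12\sqrt{k(k+2s-1)} .$$
Note that $(k-1)/2\le b_k\le k/2$. Take $P=\sum_{k=0}^{n-1}a_kP_{k+1}$, where $a$ is a non-negative unit vector. The recurrence gives both bounds on the second moment.

For $s=\frac12$ the measure $\mu_1$ is $\operatorname{sech}(\pi\xi)d\xi$. Denote its orthonormal polynomials by $q_k$; their recurrence coefficients are $k/2$. Moments are quadratic forms in powers of the recurrence matrix, all entries are non-negative, and $b_{k+1}\ge k/2$. Hence every moment of $\mu_P$ is at least the corresponding moment of
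$$\mu=\Big(\sum a_kq_k\Big)^2\operatorname{sech}(\pi\xi)\,d\xi .$$
It is thus enough to prove (12) and (13) for $\mu$.

Let $V$ be $\mathrm{Ai}(x-\alpha)$, normalized in $L^2(0,\infty)$. Put $v_j=V(j/\ell)$ and take $a_k$ proportional to $v_{n-k}$, so that $a_n=0$. Then
$$\int\xi\,d\mu=\sum_{k=1}^nka_ka_{k-1}=\sum_{k<n}(k+\tfrac12)a_k^2-\frac12\sum_{k=1}^nk(a_k-a_{k-1})^2 .$$
With sums over $1\le j\le n$, this is at least
$$n-\frac{\sum jv_j^2+\ell^3\sum(v_j-v_{j-1})^2}{\sum v_j^2}.$$
Comparing sums with integrals, the denominator is $\ell+O(1)$. The numerator is at most $\ell^2\int(xV^2+V'^2)+O(\ell)=\alpha\ell^2+O(\ell)$. This proves (12), bounded $n$ being absorbed in $C$.

If $\theta n^{1/3}\le1$, the same vector gives (13), by Jensen's inequality and $\log\tau=\theta+O(\theta^3)$.

Suppose $\theta n^{1/3}>1$. From $\sum q_k(\xi)x^k=(1+x^2)^{-1/2}e^{2\xi\arctan x}$ and $\int e^{2t\xi}\operatorname{sech}(\pi\xi)d\xi=\sec t$ we get, for small $x,y$,
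$$\sum_{j,k}x^jy^k\!\int\frac{q_jq_ke^{2\theta\xi}}{\cosh\pi\xi}d\xi=\frac{\sec\theta}{(1-x\tan\theta)(1-y\tan\theta)-xy\sec^2\theta}.$$
Expand the right side as a geometric series in $xy\sec^2\theta$. With $a(x)=\sum a_kx^k$, comparison of coefficients gives
$$\int e^{2\theta\xi}d\mu=\frac{\sec\theta}{2\pi}\int_{-\pi}^\pi\big|a(\tan\theta+e^{i\varphi}\sec\theta)\big|^2d\varphi .$$

Let $m=\lceil n^{1/3}\rceil$ and take $a(x)$ proportional to $\sum_{k=n-m}^{n-1}(x/\tau)^k$. The coefficient vector of this sum has squared norm at most $m\tau^{-2(n-m)}$. The number $\zeta=(\tan\theta+e^{i\varphi}\sec\theta)/\tau$ satisfies $1-\theta\varphi^2\le|\zeta|^2\le1$ and $|\arg\zeta|\le|\varphi|$. So for $|\varphi|\le1/m$,
$$\Big|\sum_{k=n-m}^{n-1}\zeta^k\Big|^2\ge m^2\cos^2(1)\,|\zeta|^{2n}\ge cm^2e^{-C\theta m}.$$
It follows that $\int e^{2\theta\xi}d\mu\ge c\,\tau^{2(n-m)}e^{-C\theta m}$. As $\theta m>1$, this implies (13). ∎

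## IV. Obstructions in $\mathbb R_+$

We use Chebyshev's association inequality: two non-decreasing functions of $|\xi|$ are non-negatively correlated under any probability measure. In particular, reweighting a measure by one such function cannot lower the mean of another.

Let $\gamma\ne0$ have mass zero and be carried by $n$ points $x_j>0$. Then
$$zg=G(\xi)=\sum_j\gamma_j\sqrt{x_j}\,(x_j^{\beta_0})^{i\xi}.$$
With $s_0=1-p_0/2<\frac12$, the density $d\omega_G/d\nu_g$ is proportional to
$$\Big(\frac{p_0^2}4+\xi^2\Big)\frac{|\Gamma(\frac12+i\xi)|^2}{|\Gamma(s_0+i\xi)|^2}.$$
By the product formula for $\Gamma$, this increases with $|\xi|$. Hence **(6) and (7) also hold with $\nu_g$ in place of $\omega_G$.**

*Proof of Theorem 1.* First let $d>0$, and take $g$ as above. Apply (4), the inequality $1+|\xi|\le ne^{|\xi|/n}$, and (6) at the angle $\theta+d/(2n)\le\frac\pi4+\frac12$. This gives
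$$\log\int R\,d\nu_g\le2n\log\tau-L+d\log n+Cd. \tag{14}$$
Since $\log\tau\asymp d$, an obstruction on $n$ points forces $\Lambda\le n+C\log n+C$. The lower bound follows.

For the upper bound, take $P$ from (13) with $s=s_0$, and put $g=\xi P(\xi)$. Then $\nu_g$ is proportional to $\xi^2\mu_P$, so $\int\xi^{-2}d\nu_g\le4$. By (4), the association inequality (twice) and Jensen's inequality,
$$\int R\,d\nu_g\ge e^{-L-Cd}\int e^{2\theta|\xi|}d\nu_g\int e^{-2d/\xi^2}d\nu_g\ge e^{-L-Cd-8d}\int e^{2\theta\xi}d\mu_P .$$
Therefore
$$\log\int R\,d\nu_g\ge2\log\tau\cdot\big(n-\Lambda-Cn^{1/3}\big). \tag{15}$$
This is positive for some $n\le\Lambda+C(1+\Lambda)^{1/3}$, and (3) then gives $N\le n+3$.

For $d=0$, fix $\beta_0$, $n$ and $g$, divide (14) and (15) by $d$, and let $\beta\downarrow\beta_0$. This is legitimate in (15) because $P$ does not depend on $\theta$ once $\theta n^{1/3}\le1$. The left sides tend to $\int H_{p_0}d\nu_g$, and $2d^{-1}\log\tau\to\pi\beta_0$. Both conclusions follow as before. ∎

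*Proof of Theorem 2.* For small $\varepsilon$, formula (2) reads
$$H_p=-\frac1\varepsilon+\pi\beta|\xi|+\log(1+|\xi|)+O(1).$$
Put $E(n)=\pi A_n+\log n-1/\varepsilon$. If $g$ comes from $n$ points, then (7) and concavity of the logarithm give
$$\int H_p\,d\nu_g\le E(n)+C.$$

Conversely, let $n\le1/\varepsilon$ be large and take $g=P$ from (12), so that $\nu_g=\mu_P$. Under $\mu_P$, the variable $\xi$ has mean $n-O(n^{1/3})$ and second moment at most $(n+1)^2$. Its variance is therefore $O(n^{4/3})$, and $\mu_P(\xi<n/2)=O(n^{-2/3})$. Hence $\int\log(1+|\xi|)\,d\mu_P\ge\log n-C$. Since $\beta A_n=A_n+O(1)$,
$$\int H_p\,d\nu_g\ge E(n)-C.$$

As a function of a real variable, $E$ has derivative tending to $\pi$ at infinity. So the two estimates and (3) place $N$ within $O(1)$ of the large root of $E(n)=0$, that is, of
$$n-\alpha(n/2)^{1/3}+\frac{\log n}\pi=\frac1{\pi\varepsilon}.$$
Solving for $n$ gives the theorem. ∎

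*Proof of Theorem 3.* Let $\varepsilon$ be small. Define $\lambda_*\asymp1/\varepsilon$ by $\pi\lambda_*+\log\lambda_*=1/\varepsilon$. Put $m=e^{-1/\varepsilon}$, and for $\lambda\ge0$ write $u=\lambda-\lambda_*$. Stirling's formula gives $w_p\asymp\varepsilon(1+\lambda)^{1-p}e^{-\pi p\lambda}$. Consequently
$$w_p\asymp me^{-\pi pu}\qquad(0\le\lambda\le2\lambda_*), \tag{16}$$
and the upper bound holds for all $\lambda\ge0$. By (2), there is an absolute $b\geq1$ such that
$$|H_p|\le C(1+|u|),\qquad H_p\le-1\ \text{ for }u\le-b,\qquad H_p\ge1\ \text{ for }u\ge b. \tag{17}$$

Apply Lemma 1 to two points and differentiate in $p$. With $\rho=-w_pH_p$,
$$\mathrm{VB}(x,y)=\int_0^\infty k_\lambda(x,y)\rho(\lambda)\,d\lambda,\qquad k_\lambda(x,y)=\frac{|x^z-y^z|^2}{|z|^2}.$$
Let $h=(\sqrt x-\sqrt y)^2$ and $t=\log(x/y)$. Then $\sqrt{xy}\,t^2\le4h$ and
$$k_\lambda=\frac{h+2\sqrt{xy}\,(1-\cos\lambda t)}{\frac14+\lambda^2}.$$
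Hence $h/|z|^2\le k_\lambda\le4h$, and $|\partial_\lambda^2k_\lambda|\le Ch/\lambda^2$ for $\lambda\ge1$. These facts extend to $y=0$ by continuity.

The negative part $\rho_-$ of $\rho$ is supported in $u\ge-b$ and is at most $Cm(1+|u|)e^{-\pi u}$. Moreover $\int|\rho|\le C$, and $\rho\ge c$ on $[0,1]$. It follows that $\mathrm{VB}\asymp h$.

*Upper bound.* For $a\ge b$, let $\chi$ be supported on $-a-1\le u\le-a$, affine there, and with the same integral and first moment as $\rho_-$. On that interval $|\chi|\le Cam$, while $\rho\ge cme^{\pi a}$ for small $\varepsilon$. Fix $a$ so large that $\rho+\rho_--\chi\ge0$. Then
$$K=\int_0^\infty k_\lambda\,(\rho+\rho_--\chi)\,d\lambda$$
is a squared Hilbert space distance. Taylor's formula for $k_\lambda$ at $\lambda_*$ gives
$$|K-\mathrm{VB}|\le\frac{Ch}{\lambda_*^2}\int u^2(\rho_-+|\chi|)\,d\lambda\le C\varepsilon^2m\,\mathrm{VB}.$$
After rescaling $K$, we get $D(\beta)\le1+C\varepsilon^2m$.

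*Lower bound.* For a new constant $a\ge b$, put $\lambda_1=\lambda_*+a$ and
$$d\gamma=-d\big[x^{-1/2-i\lambda_1}e^{-(\log x)^2/4}\big].$$
This measure has mass zero, and $\int(1+x)\,d|\gamma|\le C\lambda_1$. Integration by parts gives $g(\lambda)=2\sqrt\pi\,e^{-(\lambda-\lambda_1)^2}$. Consider
$$\iint\mathrm{VB}\,d\gamma\,d\bar\gamma=\int_{\mathbb R}|g|^2w_pH_p\,d\lambda .$$
By (16) and (17), the range $a\le u\le a+1$ contributes at least $cme^{-4a}$. Since $|g(-\lambda)|\le|g(\lambda)|$ for $\lambda\ge0$, the negative contribution is at most
$$Cm\int_{-\infty}^be^{-2(u-a)^2}(1+|u|)e^{4|u|}\,du$$
in absolute value. This is $m\cdot o(e^{-4a})$ as $a\to\infty$. Fixing $a$ large, we obtain $\iint\mathrm{VB}\,d\gamma\,d\bar\gamma\ge cm$.

Now suppose that $K(x,y)=\|\Phi(x)-\Phi(y)\|^2$ satisfies $K\le\mathrm{VB}\le D^2K$. Then $\Phi$ is continuous with $\|\Phi(x)-\Phi(0)\|^2\le Cx$, and $\iint K\,d\gamma\,d\bar\gamma=-2\|\int\Phi\,d\gamma\|^2\le0$. Therefore
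$$cm\le\iint(\mathrm{VB}-K)\,d|\gamma|\,d|\gamma|\le C(1-D^{-2})\iint(x+y)\,d|\gamma|\,d|\gamma|\le\frac{C(D-1)}{\varepsilon^2}.\qquad∎$$

## V. Obstructions for distributions

Let $(Y,\mathcal B,\eta)$ be a $\sigma$-finite measure space containing two disjoint sets of positive measure. For probability distributions $P_0,P_1$ with $\eta$-densities $f_0,f_1$, set as in [8]
$$\mathrm{VB}(P_0,P_1)=\int_Y\mathrm{VB}(f_0,f_1)\,d\eta .$$

**Theorem 4.** *For $\frac12<\beta_0\le\beta<1$, this space of distributions has embedding number $N(\beta,\beta_0)$. For $\beta=\beta_0$ it has distortion $D(\beta)$. Thus Theorems 1–3 hold for it unchanged.*

*Proof.* Schoenberg's inequalities are preserved by integration over $Y$. Hence any set of fewer than $N(\beta,\beta_0)$ distributions embeds. Likewise, a squared Hilbert space distance $K$ on $\mathbb R_+$ with $K\le\mathrm{VB}\le D^2K$ integrates to one on distributions with the same bounds.

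Conversely, choose mutually singular distributions $Q_0,Q_1$ with densities, and put $P_x=txQ_0+(1-tx)Q_1$ for $tx\le1$. By homogeneity, and since $\mathrm{VB}$ vanishes to second order on the diagonal,
$$t^{-1}\mathrm{VB}(P_x,P_y)=\mathrm{VB}(x,y)+t^{-1}\mathrm{VB}(1-tx,1-ty)\longrightarrow\mathrm{VB}(x,y)$$
as $t\downarrow0$. So a finite subset of $\mathbb R_+$ that does not embed yields equally many distributions that do not embed.

Finally, let $K$ be a squared Hilbert space distance on distributions with $K\le\mathrm{VB}\le D^2K$. By compactness, the kernels $t^{-1}K(P_x,P_y)$ have a pointwise cluster point as $t\downarrow0$. It satisfies Schoenberg's inequalities and the same two bounds on $\mathbb R_+$. ∎

In particular, Theorems 1 and 2 hold on a binary alphabet, and no larger alphabet admits a smaller counterexample.
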